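# Topological Derivatives along Dilations: When the Extra Term Attains the Hashin–Shtrikman Bound

Claude

*Autonomous unpublished manuscript*

The formula of Delfour and Sturm for the one-sided derivative of the minimax of a Lagrangian contains an *extra term* built from the averaged adjoint state. Suppose that a constant scalar conductivity in $\mathbb R^N$, $N\ge2$, is replaced by another one on the $r$-dilation of a compact set $E$ of measure zero. When their hypotheses hold, the extra term is described by a field of polarization tensors, which obeys an inverse-trace bound of Hashin–Shtrikman type. We ask which sets $E$ attain this bound.

Ellipsoids attain it at a continuum of tensors. We prove that, if the lower Minkowski dimension of $E$ is less than $N$, dilations can attain it at only $N$ tensors, up to rotation. The Minkowski dimensions of the sets that attain it fill exactly $\{0,1,\dots,N-2\}\cup[N-1,N]$. In a non-integer dimension $s<N-1$, the upper limit of the deficit is at least a positive constant depending only on $N$, $s$ and the contrast. For porous sets, and for sets of lower dimension less than $N-1$, we characterize attainment in terms of the distance function.

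The proofs rest on a rigidity theorem: a closed set all of whose dilations have Eshelby's uniformity property is a round cylinder (possibly a ball or an affine subspace) or a union of parallel hyperplanes.

*Keywords:* Minimax, averaged adjoint, topological derivative, dilation, polarization tensor, Eshelby property, Minkowski dimension.

*2020 Mathematics Subject Classification:* 49Q12, 28A75, 35R35, 74Q20.

## 1. Introduction

The topological derivative of Sokołowski and Żochowski [23] in 1999 measures the effect of a small ball, that is, of the dilation of a point. In 2017 Delfour and Sturm [11] differentiated the minimax of a Lagrangian by means of the averaged adjoint state of K. Sturm [24], and their Theorem 3.1 produced a new term $R$. Among the applications they had in view [11, Section 2.2] were dilations of rectifiable sets. This programme was developed by M. C. Delfour [10] in 2018 and by Baumann, Mazari-Fouquer and Sturm [2] in 2023. Extra terms for transmission problems with an inclusion shrinking to a point were computed by Gangl and Sturm [13] in 2020.

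For a linear transmission problem, $R$ is expressed by a polarization tensor. Capdeboscq and Vogelius [6] showed in 2003 that any family of inclusions of vanishing volume has a field of such tensors along a subsequence. The field is known for thin neighbourhoods of smooth curves in the plane (Beretta, Francini and Vogelius [3]) and in space (Capdeboscq, Griesmaier and Knöller [5]). It satisfies trace bounds of Hashin–Shtrikman type, due to R. Lipton [17] and to Capdeboscq and Vogelius [7], [8].

In 2008 Kang and Milton [15] and L. P. Liu [18] proved the conjectures of Pólya–Szegő and Eshelby: a single bounded Lipschitz inclusion with connected complement attains the inverse-trace bound only if it is an ellipsoid. Eberle, Figalli and Weiss [12] completed the classification for unbounded connected inclusions. This rigidity fails for disconnected inclusions [14], [18].

A dilation may have any number of components and no limiting shape. On the other hand, one set $E$ determines the inclusions at all scales. In this paper we show that this constraint restores rigidity, in a stronger form. In dimension less than $N$, non-spherical ellipsoids disappear and finitely many extremal tensors remain, up to rotation. Below dimension $N-1$, only integer dimensions occur. No rectifiability, density bound or Minkowski measurability is assumed for these conclusions. To our knowledge the equality case has not previously been studied for dilations.

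We use two tools from elsewhere. The first is the classification of null quadrature domains [4], [16], [12], quoted as Theorem 3.3. The second is the idea of recording all blow-ups in one translation-invariant measure, as in Alberti and Müller [1] and Sandier and Serfaty [21].

## 2. Dilations via the averaged adjoint state

### 2.1. Minimax formulation

Throughout, $N\ge2$, $k>0$, $k\ne1$, and $\kappa=k-1$. Projectors are orthogonal, matrices carry the Frobenius norm, and $B_K$ is the open ball of centre $0$ and radius $K$. For a nonempty closed set $F$, let $d_F$ be its distance function and $F_r=\{d_F<r\}$ its *dilation*. The level sets $\{d_F=r\}$, $r>0$, have measure zero.

The letter $E$ always denotes a nonempty compact set of measure zero. Set
$$V(r)\overset{\rm def}{=}|E_r|,\qquad \mu_r\overset{\rm def}{=}V(r)^{-1}\chi_{E_r}\,dx .$$
The function $V$ is continuous and strictly increasing, and $V(0^+)=0$. Counting the points of a maximal $2r$-separated subset of $E$ gives
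$$V(\rho r)\le(\rho+2)^N\,V(r),\qquad \rho,r>0. \tag{1}$$
The *Minkowski dimensions* $\underline{\dim}\,E$ and $\overline{\dim}\,E$ are the lower and upper limits of $N-\log V(r)/\log r$ as $r\searrow0$.

Let $\Omega\supset E$ be bounded and open, and let $a,u_d\in C_c^\infty(\Omega)$. The parameter is the volume $t=V(r)$. Put $\chi^t=\chi_{E_r}$ and $\chi^0=0$, and define
$$G(t,u,y)\overset{\rm def}{=}\int_\Omega \tfrac12|u-u_d|^2+(1+\kappa\chi^t)\nabla u\cdot\nabla y-a\,y\,dx,\qquad g(t)\overset{\rm def}{=}\inf_{u\in H^1_0(\Omega)}\ \sup_{y\in H^1_0(\Omega)}G(t,u,y).$$
The *state* $u^t$ and the *averaged adjoint state* $y^t$ are the solutions in $H_0^1(\Omega)$ of
$$-\operatorname{div}\big((1+\kappa\chi^t)\nabla u^t\big)=a,\qquad -\operatorname{div}\big((1+\kappa\chi^t)\nabla y^t\big)=u_d-\tfrac12(u^t+u^0). \tag{2}$$
Hypotheses (H2) and (H3) of [11, Theorem 3.1] ask for the existence of
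$$d_tG(0,u^0,y^0)=\lim_{r\searrow0}\kappa\int\nabla u^0\cdot\nabla y^0\,d\mu_r,\qquad R(0,u^0,y^0)=\lim_{r\searrow0}\kappa\int\nabla u^0\cdot\nabla(y^t-y^0)\,d\mu_r. \tag{3}$$
Since $g(t)=G(t,u^0,y^t)$, the right derivative $dg(0)$ is then the sum of these two limits.

**Definition 2.1.** The set $E$ is *admissible* if both limits (3) exist for all $a,u_d\in C_c^\infty(\Omega)$.

### 2.2. Definitions and problem formulation

Let $\Gamma$ be the projector of $L^2(\mathbb R^N)^N$ onto gradients, with symbol $\xi\otimes\xi/|\xi|^2$. For a scalar $f$, let $Tf=D^2\Delta^{-1}f$ be the matrix with columns $\Gamma(fe_j)$. Then $\operatorname{tr}Tf=f$ and $\|Tf\|_2=\|f\|_2$. The operator $T$ is bounded on $L^4$ and from $L^\infty$ to $BMO$. Its commutator with $\phi\in C_c^\infty(\mathbb R^N)$ is compact on $L^p$ for $1<p<\infty$ [25].

Put $H_r\overset{\rm def}{=}T\chi_{E_r}$. As $V(r)^{-1/p}\chi_{E_r}\rightharpoonup0$ in $L^p$,
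$$\|\phi H_r-T(\phi\chi_{E_r})\|_p^p=o(V(r)),\qquad p=2,4. \tag{4}$$

Let $\langle\cdot,\cdot\rangle_r$ be the inner product of $L^2(\mu_r)^N$. On this space, $L_r\overset{\rm def}{=}I+\kappa\chi_{E_r}\Gamma\chi_{E_r}$ is self-adjoint, with spectrum between $1$ and $k$. Define the matrix $M_r$ by $M_re_j=\int L_r^{-1}e_j\,d\mu_r$. Then $\kappa V(r)M_r$ is the Pólya–Szegő polarization tensor of $E_r$.

The next lemma is the representation formula of [6], adapted to the averaged adjoint.

**Lemma 2.2.** (i) *Every sequence $r\to0$ has a subsequence along which $\mu_r\rightharpoonup\mu$ and*
$$\langle L_r^{-1}\Phi,\Psi\rangle_r\to\int M\Phi\cdot\Psi\,d\mu\quad\text{for all continuous }\Phi,\Psi. \tag{5}$$
*Here $M(x)$ is symmetric, with eigenvalues between $1$ and $1/k$.*

(ii) *The set $E$ is admissible if and only if the pair $(\mu,M)$ is the same for all such subsequences. In that case*
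$$R(0,u^0,y^0)=\kappa\int(M-I)\nabla u^0\cdot\nabla y^0\,d\mu,\qquad dg(0)=\kappa\int M\nabla u^0\cdot\nabla y^0\,d\mu. \tag{6}$$

**Proof.** (i) The fields $L_r^{-1}e_j$ are bounded in $L^2(\mu_r)$. Along a subsequence, therefore, $\mu_r\rightharpoonup\mu$ and $(L_r^{-1}e_j)\mu_r\rightharpoonup Me_j\,\mu$ with $M\in L^2(\mu)$. Since $[\Gamma,\phi]$ is compact and $\chi_{E_r}\to0$ a.e., the commutators $[L_r,\phi]$ and $[L_r^{-1},\phi]$ tend to $0$ in norm. This gives (5) for $\Phi=\phi e_j$, and then in general by density. The symmetry and the bounds pass to the limit.

(ii) The functions $u^0$ and $y^0$ are smooth in $\Omega$. By (2), the differences $p=u^t-u^0$ and $q=y^t-y^0$ satisfy
$$\Delta p=-\kappa\operatorname{div}(\chi^t\nabla u^t),\qquad \Delta q=-\kappa\operatorname{div}(\chi^t\nabla y^t)+p/2 .$$
By the energy estimate, $p/\sqrt t$ and $q/\sqrt t$ are bounded in $H_0^1(\Omega)$. Testing the two equations with a fixed smooth function shows that both converge weakly to $0$.

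Take $\zeta\in C_c^\infty(\Omega)$ equal to $1$ near $E$. The gradient field $\Xi=\nabla(\zeta q)+\kappa\Gamma(\chi^t\nabla y^t)$ has divergence
$$h=\zeta p/2+2\nabla\zeta\cdot\nabla q+q\Delta\zeta .$$
This function has mean zero and support in a fixed compact set, and $h/\sqrt t\rightharpoonup0$ in $L^2$. Poincaré's inequality and Rellich's theorem give $\|\Xi\|_2=o(\sqrt t)$. On $E_r$ we have $L_r\nabla y^t=\nabla y^0+\Xi$, so that
$$\int\nabla u^0\cdot\nabla y^t\,d\mu_r=\langle L_r^{-1}\nabla y^0,\nabla u^0\rangle_r+o(1).$$
Hence uniqueness of the pair implies admissibility and (6).

Conversely, every pair $u^0,y^0\in C_c^\infty(\Omega)$ arises from the data $a=-\Delta u^0$, $u_d=u^0-\Delta y^0$. A symmetric matrix measure $\mathcal M$ on $E$ is determined by the form $\beta(u,y)=\sum_{i,j}\int\partial_iu\,\partial_jy\,d\mathcal M_{ij}$, because
$$2\int\phi\,d\mathcal M_{ij}=\beta(\phi x_i,x_j)+\beta(\phi x_j,x_i)-\beta(\phi,x_ix_j).$$
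So the limits (3) determine $I\mu$ and $M\mu$. $\square$

In particular, admissibility does not depend on $\Omega$. Define the *deficit* $\delta_r$ and the matrix $A_r$ by
$$\delta_r\overset{\rm def}{=}N+\kappa-\operatorname{tr}M_r^{-1},\qquad A_r\overset{\rm def}{=}\kappa^{-1}(M_r^{-1}-I).$$
For admissible $E$, define $\delta(x)$ and $A(x)$ from $M(x)$ in the same way. The matrices $A_r$ and $A(x)$ lie between $0$ and $I$. The inverse-trace *Hashin–Shtrikman bound* [17], [7], [8] states that $\delta_r\ge0$ and that $\delta\ge0$ $\mu$-a.e.

**Definition 2.3.** The set $E$ is *extremal* if it is admissible and $\delta=0$ $\mu$-a.e.

The problem is to find the extremal sets and their extra terms. The deficit controls the oscillation of $H_r$ in the inclusion, as follows.

**Lemma 2.4.** *There is a constant $C=C(k)$ with the following properties.*

(i) $\int|H_r-A_r|^2d\mu_r\le C\delta_r$.

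(ii) *If $E$ is admissible, $\phi\in C_c^\infty(\mathbb R^N)$, and $B$ is a symmetric matrix, then*
$$\limsup_{r\searrow0}\int\phi^2|H_r-B|^2d\mu_r\le C\int\phi^2\big(\delta+|A-B|^2\big)\,d\mu .$$

(iii) *Assume that $\mu_r\rightharpoonup\mu$. Let $A^*$ be a bounded Borel field of symmetric matrices of trace one such that $\int|H_r-B|^2d\mu_r\to\int|A^*-B|^2d\mu$ for every continuous matrix field $B$. Then $E$ is extremal and $A=A^*$.*

**Proof.** (i) and (ii). Let $S=I+\kappa B$ and
$$f_i=L_r(\phi e_i)-\phi Se_i=\kappa\big(T(\phi\chi_{E_r})-\phi B\big)e_i\quad\text{on }E_r .$$
Since $\operatorname{tr}Tf=f$,
$$\sum_i\langle L_r^{-1}f_i,f_i\rangle_r=(N+\kappa-2\operatorname{tr}S)\int\phi^2d\mu_r+\sum_i\langle L_r^{-1}(\phi Se_i),\phi Se_i\rangle_r .$$
The left-hand side is at least $\kappa^2\min(1,1/k)\int|T(\phi\chi_{E_r})-\phi B|^2d\mu_r$. For $\phi=1$ on $E_r$ and $B=A_r$, the right-hand side equals $\delta_r$. This proves (i).

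For fixed $\phi$ and $B$, the right-hand side tends by (5) to
$$\int\phi^2\Big(\delta+\kappa^2\operatorname{tr}\big[(B-A)M(B-A)\big]\Big)d\mu .$$
As $\phi$ and $B$ are arbitrary, we recover $\delta\ge0$. Together with (4), this gives (ii).

(iii) We have $\int\Phi\cdot e_i\,d\mu_r=\langle L_r^{-1}\Phi,(I+\kappa H_r)e_i\rangle_r$. Replace $H_r$ by a continuous field $B$, pass to the limit along a subsequence satisfying (5), and let $B\to A^*$ in $L^2(\mu)$. This yields $(I+\kappa A^*)M=I$. So $M$ is unique and $\operatorname{tr}M^{-1}=N+\kappa$. $\square$

### 2.3. Summary of the results

(i) Theorem 5.1 treats admissible sets with $\underline{\dim}\,E<N$. At $\mu$-almost every point where $\delta=0$,
$$M=I-\frac{k-1}{m+k-1}\,P,$$
where $P$ is a projector of rank $m\ge1$. If $m\ge2$, both Minkowski dimensions equal $N-m$. If $m=1$, both are at least $N-1$.

(ii) Theorem 5.2 gives $\limsup_{r\searrow0}\delta_r\ge c(N,k,s)>0$ for every compact set of non-integer Minkowski dimension $s<N-1$, admissible or not.

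(iii) Theorem 5.3 gives necessary and sufficient conditions on $d_E$ for $E$ to be extremal, when $E$ is porous or $\underline{\dim}\,E<N-1$. These conditions do not involve $k$.

Section 6 shows that every dimension in $\{0,\dots,N-2\}\cup[N-1,N]$ occurs, that an extremal set can be purely unrectifiable, and that the formula in (i) can fail in dimension $N$.

## 3. Eshelby's property revisited: all dilations at once

### 3.1. Uniform sets

By a *Hessian* we mean $D^2w$ with $w\in H^2_{\rm loc}(\mathbb R^N)$.

**Definition 3.1.** A nonempty open set $\omega$ is *uniform* if there is a Hessian $W\in BMO$ such that $\operatorname{tr}W=1-\chi_\omega$ and $W=0$ in $\omega$.

The field $W=W_\omega$ is unique, since the difference of two such fields is harmonic and vanishes in $\omega$.

Moreover, $\|W_\omega\|_{BMO}\le C(N)$. Indeed, the fields $T\chi_{\omega\cap B_K}$, minus their means on $B_1$, have a weak cluster point $H$ in $L^2_{\rm loc}$ as $K\to\infty$, and $\|H\|_{BMO}\le C(N)$. The Hessian $W_\omega+H$ has constant trace. It is therefore harmonic, and a harmonic function in $BMO$ is constant.

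For bounded $\omega$, uniformity thus means that $T\chi_\omega$ is constant in $\omega$, which is Eshelby's property. We do not require $\omega$ to be connected.

**Lemma 3.2.** *Let $\omega$ be nonempty and open, and let $\chi_{\omega^n}\to\chi_\omega$ in $L^1_{\rm loc}$. Let $W_n$ be Hessians, bounded in $BMO$, such that each $\operatorname{tr}W_n+\chi_{\omega^n}$ is constant and $\int_{\omega^n\cap B_K}|W_n|^2dx\to0$ for all $K$. Then $\omega$ is uniform and $W_n\rightharpoonup W_\omega$ in $L^2_{\rm loc}$.*

**Proof.** For large $K$, the measures $|\omega^n\cap B_K|$ have a positive limit. With the John–Nirenberg inequality, this bounds the means of $W_n$ on $B_K$, and hence the norms in $L^2(B_K)$. Any weak cluster point $W$ is a Hessian in $BMO$ that vanishes in $\omega$, and $\operatorname{tr}W+\chi_\omega$ is constant. Evaluation in $\omega$ shows that the constant is $1$. So $W=W_\omega$. $\square$

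For connected sets we use the following known result. Its first assertion is [16, Corollary 3.2 and Theorem 4.1], which extends [4, Theorem II]. The second then follows from [12, Theorem 1.1].

**Theorem 3.3 (Karp–Margulis; Eberle–Figalli–Weiss).** *Let $O\ne\varnothing,\mathbb R^N$ be the interior of its closure. Suppose that $\Delta w=\chi_O$ in $\mathbb R^N$, that $w=0$ outside $\overline O$, and that $|w(x)|\le C|x|^2\log|x|$ for large $|x|$. Then $w\ge0$ and $\mathbb R^N\setminus O$ is convex. Moreover, $\mathbb R^N\setminus O$ is a half-space, an ellipsoid, a paraboloid, or a cylinder over an ellipsoid or a paraboloid.*

Here a slab counts as a cylinder over a one-dimensional ellipsoid.

Let $\omega\neq\mathbb R^N$ be a connected uniform set which is convex, or whose complement is convex with nonempty interior. Then the theorem applies to $O=\mathbb R^N\setminus\overline\omega$. Indeed, $w$ vanishes in $\omega$ after subtraction of an affine function, and $D^2w\in BMO$ gives the growth condition.

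### 3.2. Rigidity theorem

A *laminate* is a set $F=\{x:x\cdot e\in S\}$, where $|e|=1$ and $S\subset\mathbb R$ is closed and nonempty. Its dilations are uniform, with
$$W_{F_\rho}=(1-\chi_{F_\rho})\,e\otimes e. \tag{7}$$
A *round cylinder* is a set $F=\{x:|P(x-c)|\le b\}$, where $b\ge0$ and $P$ is a projector of rank $m\ge2$. Its dilations are also uniform. With $q=P(x-c)$, solving the radial equation gives
$$W_{F_\rho}=\frac Pm-\frac{(b+\rho)^m}{|q|^m}\Big(\frac Pm-\frac{q\otimes q}{|q|^2}\Big)\quad\text{outside }F_\rho. \tag{8}$$

**Theorem 3.4.** *Let $F\subset\mathbb R^N$ be closed and nonempty. Then $F_\rho$ is uniform for every $\rho>0$ if and only if $F$ is a laminate or a round cylinder.*

**Proof.** Only necessity remains to be proved.

(i) *Each point has one nearest point in $F$, or two antipodal ones.* Let $z\notin F$ and $\rho=d_F(z)$. Let $\Theta(z)$ be the set of unit vectors $\theta$ with $z+\rho\theta\in F$. By Danskin's formula [9],
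$$\lim_{h\searrow0}\frac{d_F(z+hy)-\rho}{h}=-\max_{\theta\in\Theta(z)}\theta\cdot y .$$
So the characteristic functions of the uniform sets $(F_{\rho-h}-z)/h$ converge a.e. to that of
$$\omega(z)=\bigcup_{\theta\in\Theta(z)}\{y:\theta\cdot y>1\}.$$
By Lemma 3.2, $\omega(z)$ is uniform and
$$W_{F_{\rho-h}}(z+h\,\cdot)\rightharpoonup W_{\omega(z)}\quad\text{in }L^2_{\rm loc}. \tag{9}$$

The complement of $\omega(z)$ is convex and contains $B_1$. If $\omega(z)$ is connected, it is convex by Theorem 3.3. It is then a half-space, and $\Theta(z)$ is a singleton. Two of the half-spaces in the union meet unless their normals are opposite. So if $\omega(z)$ is disconnected, $\Theta(z)=\{e,-e\}$ for some $e$.

(ii) *A point with two nearest points lies in a component of $\mathbb R^N\setminus F$ which is a slab.* Take $z=0$, $\rho=d_F(0)$ and $\Theta(0)=\{\pm e\}$, with $e=e_N$. Let $d_\pm$ be the distance to $F\cap\{\pm x_N\ge0\}$, so that $d_F=\min(d_+,d_-)$.

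For $x$ near $0$, the points realizing $d_\pm(x)$ are near $\pm\rho e$. Hence, on a small cylinder $Z=\{|x'|<\eta,\ |x_N|<\eta\}$,
$$d_\pm(x)=\rho\mp x_N+\varepsilon_\pm(x),\qquad \varepsilon_\pm(0)=0,\quad \operatorname{Lip}\varepsilon_\pm\le1/10 .$$
It follows that $\Sigma=Z\cap\{d_+=d_-\}$ is a Lipschitz graph over $\{|x'|<\eta\}$. Also, for $0<h<\eta/2$, the sets $Z_h^\pm=Z\cap\{d_\pm<\rho-h\}$ are connected. Indeed, they contain $Z\cap\{\pm x_N>3\eta/4\}$ and are stable under motion within $Z$ in the direction $\pm e$.

By (i), each $x\in\Sigma$ has $\Theta(x)=\{\pm\nu(x)\}$, with $\nu(x)$ near $e$. So $d_\pm$ are differentiable at $x$, with gradients $\mp\nu(x)$. Differentiate the identity $d_+=d_-$ along Lipschitz curves in $\Sigma$. This shows that $\nu$ is a.e. orthogonal to each such curve, and hence that $d_F=\rho$ on $\Sigma$.

Write $W_{F_{\rho-h}}=D^2w^h$. The gradient $\nabla w^h$ equals a constant $\gamma_h^\pm$ on $Z_h^\pm$. Fix $x\in\Sigma$, write $\nu=\nu(x)$, and put
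$$X_h(y)=\big(\nabla w^h(x+hy)-\gamma_h^-\big)/h .$$
For small $h$, we have $X_h=0$ on $B_1-3\nu$ and $X_h=(\gamma_h^+-\gamma_h^-)/h$ on $B_1+3\nu$. By (9) and (7), $DX_h\rightharpoonup\chi_{\{|\nu\cdot y|\le1\}}\,\nu\otimes\nu$. By Poincaré's inequality, $X_h$ converges weakly in $H^1_{\rm loc}$ to the primitive of this field that vanishes for $\nu\cdot y<-1$. Therefore
$$\lim_{h\searrow0}\frac{\gamma_h^+-\gamma_h^-}{h}=2\nu(x).$$
The left-hand side does not depend on $x$. Thus $\nu\equiv e$ and $\Sigma$ is flat.

Apply this argument at each point of the set
$$\{x\in e^\perp:\ d_F(x)=\rho,\ x\pm\rho e\in F\}.$$
It shows that this nonempty closed set is open in $e^\perp$, so it is all of $e^\perp$. The slab $\{|x_N|<\rho\}$ is then disjoint from $F$, and its boundary lies in $F$.

(iii) *The set $F$ is convex or a laminate.* Let $O$ be a component of $\mathbb R^N\setminus F$ that is not a slab. By (i) and (ii), every point has a unique nearest point in $\mathbb R^N\setminus O$. This set is therefore convex, by Motzkin's theorem [22, Section 1.2]. If no component is a slab, $F$ is an intersection of convex sets.

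Suppose instead that one component is a slab with normal $e$. All other slab components are parallel to it. Each of the convex sets $\mathbb R^N\setminus O$ contains it, and so is invariant under translations in $e^\perp$. Hence $F$ is a laminate.

(iv) *The convex case.* Write $F=F'\times\mathbb R^{N-m}$, where $F'\subset\mathbb R^m$ contains no line. If $m\le1$, then $F$ is a laminate. Let $m\ge2$. By Theorem 3.3, the closures of $F'_1$ and $F'_2$ are both ellipsoids or both paraboloids. Their support functions satisfy $h_2(p)=h_1(p)+|p|$.

For paraboloids, $h_1$ and $h_2$ are rational on an open half-space. The function $|p|$ is not, so this case is excluded.

For ellipsoids, taking even parts gives $\sqrt{q_2(p)}=\sqrt{q_1(p)}+|p|$ with positive quadratic forms $q_1,q_2$. Thus $|p|^2q_1(p)$ is the square of a polynomial. Since $|p|^2$ is irreducible over $\mathbb R$, the form $q_1$ is a multiple of $|p|^2$. The support function $h_1(p)-|p|$ of $F'$ is then that of a ball or a point. $\square$

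## 4. Blow-up at the scale of the dilation

### 4.1. An invariant measure on closed sets

Consider compact sets $E^n$ of measure zero, with associated $V_n$, $\mu^n_r$, $H^n_r$, and weights $\psi_n=\phi_n^4$ with $\phi_n\in C_c^\infty(\mathbb R^N)$.

**Definition 4.1.** The pairs $(E^n,\psi_n)$ form a *weighted sequence* if
$$\lim_{r\searrow0}\int\psi_n\,d\mu_r^n=1\quad\text{for each }n. \tag{10}$$
The sequence is *nearly extremal* if, for some symmetric matrices $0\le A_n(r)\le I$,
$$\lim_{n\to\infty}\ \limsup_{r\searrow0}\int\psi_n|H^n_r-A_n(r)|^2\,d\mu^n_r=0. \tag{11}$$

The basic example is the *localization at $x_0$*. Assume that $\mu_r\rightharpoonup\mu$ and $x_0\in\operatorname{supp}\mu$. Take $E^n=E$ and $\phi_n=c_n\phi(n(\cdot-x_0))$, where $\phi\ge0$ is a fixed radial nonincreasing bump function and $c_n$ is chosen so that $\int\psi_n\,d\mu=1$. Each $\psi_n$ is a superposition of characteristic functions of balls centred at $x_0$. Hence $\int\psi_n|f-f(x_0)|\,d\mu\to0$ whenever $x_0$ is a Lebesgue point of $f\in L^1(\mu)$, and $\mu$-almost every point is one [20, Chapter 2].

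For any weighted sequence, (4) and (10) give
$$\lim_{r\searrow0}\frac1{V_n(r)}\int_{\mathbb R^N}\psi_n|H^n_r|^2dx=1,\qquad\limsup_{r\searrow0}\frac1{V_n(r)}\int_{\mathbb R^N}\psi_n|H^n_r|^4dx\le C(N). \tag{12}$$

Call a radius *dyadic* if it is a power of $2$. Fix dyadic thresholds $\bar r_n\le1/n$ with $\bar r_n\operatorname{Lip}\psi_n\le1/n$. Take them so small that, for all $r\le n\bar r_n$, the quantities in (10) and (12) are within $1/n$ of their limits, or at most $1/n$ above their upper limits. In the nearly extremal case, require the same for (11).

For radii $r_n\le\bar r_n$, define
$$\lambda_n\overset{\rm def}{=}\frac{\psi_n\,dx}{V_n(r_n)},\qquad \sigma_n(x)\overset{\rm def}{=}\frac{E^n-x}{r_n}.$$
If $\int|f_n|\,dx\le CV_n(r_n)$, a change of variable gives
$$\Big|\int f_n(x+r_ny)\,d\lambda_n(x)-\int f_n\,d\lambda_n\Big|\le\frac{C|y|}{n}. \tag{13}$$

Let $\mathcal F$ be the space of nonempty closed sets, with the topology of locally uniform convergence of distance functions. It is separable and metrizable, and the sets $\{F:d_F(0)\le\rho\}$ are compact. For $\rho>0$, the map $F\mapsto\chi_{F_\rho}$ is continuous into $L^1_{\rm loc}$.

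By (1) and (10), the images $\Pi_n$ of $\lambda_n$ under $\sigma_n$ are bounded on compact sets. A *blow-up* is a choice of a subsequence of indices, and of radii $r_n\le\bar r_n$, along which $\Pi_n$ converges vaguely to a Radon measure $\Pi$. Every choice of radii has such a subsequence.

By (1) and (13), $\Pi$ is invariant under translations. By Fubini's theorem, $\Pi\{d_F(0)=\rho\}=0$ for $\rho>0$. The *profile* of the blow-up is therefore
$$v(\rho)\overset{\rm def}{=}\Pi\{F:0\in F_\rho\}=\lim_{n\to\infty}\frac{V_n(\rho r_n)}{V_n(r_n)} .$$
It satisfies $v(1)=1$ and
$$\int|F_\rho\cap Z|\,d\Pi(F)=|Z|\,v(\rho)\quad\text{for every Borel set }Z. \tag{14}$$

We shall use one consequence twice:
$$\Pi\text{-a.e. }F\text{ is a laminate}\quad\Longrightarrow\quad v(1)\le2\,v(1/2). \tag{15}$$
Indeed, for a laminate with normal $e$, the set $F_1$ is covered up to a null set by the two translates $F_{1/2}\pm e/2$. Hence $|F_1\cap B_K|\le2|F_{1/2}\cap B_{K+1}|$. Apply (14) and let $K\to\infty$.

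### 4.2. Nearly extremal sequences

**Proposition 4.2.** *Consider a blow-up of a nearly extremal sequence.*

(i) *Either $v(1)\le2v(1/2)$, or there is a projector $P$ of rank $m\ge2$ such that $A_n(\rho r_n)\to P/m$ for all $\rho>0$.*

(ii) *Assume that $v(0^+)=0$ and that $A_n(\rho r_n)\to A_0$ for all $\rho>0$. Then $A_0=P/m$ for a projector $P$ of rank $m\ge1$, and $F+\ker P=F$ for $\Pi$-a.e. $F$. If $m\ge2$, then $v(\rho)=\rho^m$.*

**Proof.** We first identify the support of $\Pi$. Fix $\rho>0$ and a cluster point $B$ of $A_n(\rho r_n)$, and pass to a subsequence converging to $B$. Put $h_n(x,y)=H^n_{\rho r_n}(x+r_ny)$ and
$$q_n(x)=\frac1{|B_1|}\int_{B_1}|h_n(x,y)|^2dy,\qquad \varepsilon_{n,K}(x)=\int_{B_K\cap\sigma_n(x)_\rho}|h_n(x,y)-B|^2dy .$$
By (1) and (10)–(13),
$$\int q_n\,d\lambda_n\to v(\rho),\qquad \int\varepsilon_{n,K}\,d\lambda_n\to0\quad\text{for each }K.$$

Along a further subsequence, the images of $\lambda_n$ under $(\sigma_n,q_n)$ converge vaguely to a measure $\widetilde\Pi$ on $\mathcal F\times[0,\infty]$, and $\int q\,d\widetilde\Pi\le v(\rho)$. Since $[0,\infty]$ is compact, the first marginal of $\widetilde\Pi$ is $\Pi$, and $\operatorname{supp}\widetilde\Pi$ projects onto $\operatorname{supp}\Pi$.

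Let $(F,q)\in\operatorname{supp}\widetilde\Pi$. For each neighbourhood $\mathcal U$ of this point, $\liminf_n\lambda_n\{(\sigma_n,q_n)\in\mathcal U\}>0$. Chebyshev's inequality and a diagonal argument give, along a subsequence, points $x_n$ such that
$$\sigma_n(x_n)\to F,\qquad q_n(x_n)\to q,\qquad\varepsilon_{n,K}(x_n)\to0\ \text{ for all }K .$$
Lemma 3.2 applies to $W_n=B-h_n(x_n,\cdot)$. So $F_\rho$ is uniform, and the mean of $|B-W_{F_\rho}|^2$ on $B_1$ is at most $q$.

Since $\rho$ was arbitrary, Theorem 3.4 shows that every $F\in\operatorname{supp}\Pi$ is a laminate or a round cylinder. On $\operatorname{supp}\Pi$, the map $F\mapsto W_{F_\rho}$ commutes with translations, and it is weakly continuous by Lemma 3.2. Thus $Z\mapsto\int\!\int_Z|B-W_{F_\rho}|^2dy\,d\Pi$ is a translation-invariant measure on $\mathbb R^N$. The bound on $B_1$ then gives
$$\int\frac1{|B_K|}\int_{B_K}|B-W_{F_\rho}|^2\,dy\,d\Pi(F)\le v(\rho)\quad\text{for all }K>0. \tag{16}$$
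This holds for every $\rho$ and every cluster point $B$ of $A_n(\rho r_n)$.

(i) Let $\mathcal C$ be the set of round cylinders, with projectors $P_F$ of rank $m_F$. If $\Pi(\mathcal C)=0$, use (15). Otherwise let $K\to\infty$ in (16). By (8) and Fatou's lemma,
$$\int_{\mathcal C}|B-P_F/m_F|^2\,d\Pi<\infty .$$

A translation-invariant Borel set $\mathcal S\subset\mathcal C$ of finite measure is null. Indeed, for each $\tau>0$, invariance and dominated convergence give
$$\Pi(\mathcal S\cap\{0\in F_\tau\})=\int_{\mathcal S}\frac{|F_\tau\cap B_K|}{|B_K|}\,d\Pi\to0\qquad(K\to\infty).$$
Apply this to the sets $\{F\in\mathcal C:|B-P_F/m_F|>\varepsilon\}$. We get $B=P_F/m_F$ for a.e. $F\in\mathcal C$. Hence $B$ has the required form and depends neither on $\rho$ nor on the cluster point.

(ii) By (14), $|F|=0$ for a.e. $F$. So a.e. $F$ is a laminate of measure zero or a round cylinder with $b=0$. For such a laminate put $P_F=e\otimes e$ and $m_F=1$. In both cases, (7) and (8) show that $W_{F_\rho}\to P_F/m_F$ a.e. as $\rho\searrow0$.

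Take $B=A_0$ and $K=1$ in (16), and let $\rho\searrow0$. Fatou's lemma gives $P_F/m_F=A_0$ for a.e. $F$. As $\Pi\ne0$, the first two assertions follow. If $m\ge2$, then $\Pi$ is an invariant Radon measure on the translates of $\ker P$. It is thus a multiple of Lebesgue measure on the range of $P$, and $v(\rho)=\rho^m$. $\square$

### 4.3. From one scale to all scales

A bound on the lower dimension gives information only along some sequence of radii. The next lemma propagates it to all small radii.

**Lemma 4.3.** *Let $0<\varepsilon<2$, and consider a weighted sequence with $\underline{\dim}\,E^n<N-\varepsilon$ for all $n$. Call a profile steep if $v(2^{-j})\le2^{-j\varepsilon}$ for all $j\ge1$.*

(i) *There is a steep profile.*

(ii) *Suppose that every steep profile has the form $\rho^m$ with $m\in\{2,\dots,N\}$. Then there are integers $m_n$ such that*
$$\lim_{n\to\infty}\ \sup_{0<r\le\bar r_n}\Big|\frac{V_n(2r)}{V_n(r)}-2^{m_n}\Big|=0. \tag{17}$$

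**Proof.** Call $r$ *$J$-good* for $E^n$ if $V_n(2^{-j}r)\le2^{-j\varepsilon}V_n(r)$ for $1\le j\le J$.

(i) For all $n$ and $J$ there are arbitrarily small $J$-good dyadic radii. Otherwise we could construct dyadic radii decreasing to $0$, with successive ratios at most $2^J$, along which $V_n(r)/r^\varepsilon$ increases. Then $V_n(r)\ge cr^\varepsilon$ for small $r$, so that $\underline{\dim}\,E^n\ge N-\varepsilon$, a contradiction. Now choose an $n$-good radius $r_n\le\bar r_n$ for each $n$ and extract a blow-up.

(ii) There is a $J$ such that, for $n\ge J$, every $J$-good radius $r\le\bar r_n$ satisfies $V_n(2r)\ge2^\varepsilon V_n(r)$. If not, counterexamples with $J\to\infty$ would produce a steep profile with $v(2)\le2^\varepsilon<4$.

For such a radius $r$ and $1\le j\le J$,
$$V_n(2^{-j}\,2r)\le2^{-(j-1)\varepsilon}V_n(r)\le2^{-j\varepsilon}V_n(2r).$$
So $2r$ is $J$-good as well. Starting from the arbitrarily small radii found in (i), we conclude that all dyadic $r\le\bar r_n$ are $J$-good. By iteration they are good for every $J$. Hence every profile obtained from dyadic radii is steep, and is a power $\rho^m$.

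An arbitrary radius $r_n\le\bar r_n$ differs from a dyadic one by a factor in $(1/2,1]$. Monotone functions converging to $\rho^m$ converge locally uniformly. Therefore every profile is such a power.

It follows that the distance from $V_n(2r)/V_n(r)$ to $\{4,8,\dots,2^N\}$ tends to $0$ as $n\to\infty$, uniformly in $r\le\bar r_n$. The quotient is continuous in $r$, and (17) follows. $\square$

## 5. Attainment of the bound

We shall use the following elementary fact. If $V(2r)\le2^\beta V(r)$ for all small $r$, then $\underline{\dim}\,E\ge N-\beta$. If the reverse inequality holds for all small $r$, then $\overline{\dim}\,E\le N-\beta$.

### 5.1. Main theorem

**Theorem 5.1.** *Let $E$ be admissible, with $\underline{\dim}\,E<N$ and $\mu\{\delta=0\}>0$. Then there is an integer $m\in\{1,\dots,N\}$ such that, for $\mu$-a.e. $x$ with $\delta(x)=0$,*
$$M(x)=I-\frac{\kappa}{m+\kappa}\,P(x), \tag{18}$$
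*where $P(x)$ is a projector of rank $m$. Moreover:*

(i) *if $m\ge2$, then $V(2r)/V(r)\to2^m$ as $r\searrow0$, and $\underline{\dim}\,E=\overline{\dim}\,E=N-m$;*

(ii) *if $m=1$, then $\limsup_{r\searrow0}V(2r)/V(r)\le2$, and $\underline{\dim}\,E\ge N-1$.*

*In particular, if $E$ is extremal and $\underline{\dim}\,E<N$, then*
$$R(0,u^0,y^0)=-\frac{(k-1)^2}{m+k-1}\int P\nabla u^0\cdot\nabla y^0\,d\mu .$$

**Proof.** Let $x_0$ be a Lebesgue point of $A$ and $\delta$ with $\delta(x_0)=0$. By Lemma 2.4(ii), the localization at $x_0$ is nearly extremal, with $A_n(r)=A(x_0)$.

Choose $0<\varepsilon<\min(1,N-\underline{\dim}\,E)$. Lemma 4.3(i) provides a steep profile, and steep profiles satisfy $v(0^+)=0$. By Proposition 4.2(ii), $A(x_0)=P/m$. Inverting $I+\kappa P/m$ gives (18).

If $m\ge2$, the same proposition shows that every steep profile equals $\rho^m$. By (17), $V(2r)/V(r)$ has a limit as $r\searrow0$. This limit is $v(2)=2^m$.

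If $m=1$, the second alternative of Proposition 4.2(i) is impossible. So every profile satisfies $v(1)\le2v(1/2)$. Every sequence of radii tending to $0$ has a subsequence that defines a blow-up. Hence $\limsup_{r\searrow0} V(2r)/V(r)\le2$.

The statements on dimension follow. Finally, $m$ is determined by $V$, so it does not depend on $x_0$. $\square$

### 5.2. A uniform gap in the excluded dimensions

**Theorem 5.2.** *Let $s\in(0,N-1)$ not be an integer. There is a constant $c=c(N,k,s)>0$ such that every compact set $E$ with $\underline{\dim}\,E=s$ or $\overline{\dim}\,E=s$ satisfies*
$$\limsup_{r\searrow0}\delta_r\ge c .$$
*If $E$ is also admissible, then $\delta\ge c$ $\mu$-a.e.*

**Proof.** If the first assertion fails, there are such sets $E^n$ with $\limsup_r\delta_r<1/n$. Take $\phi_n=1$ near $E^n$, and let $A_n(r)$ be the matrix $A_r$ of $E^n$. By Lemma 2.4(i), this sequence is nearly extremal.

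If the second assertion fails, there are admissible such sets $E^n$, and Lebesgue points $x_n$ of their fields $A$ and $\delta$, with $\delta(x_n)<1/n$. Choose a weight $\psi_n$ concentrated near $x_n$ such that, for the measure $\mu$ of $E^n$,
$$\int\psi_n\,d\mu=1,\qquad\int\psi_n\big(\delta+|A-A(x_n)|^2\big)d\mu<2/n .$$
By Lemma 2.4(ii), this sequence is again nearly extremal.

In either case choose $1<\varepsilon<\min(2,N-s)$. A steep profile has $v(1)>2v(1/2)$ and $v(0^+)=0$. By the two parts of Proposition 4.2, it equals $\rho^m$ with $m\ge2$. So (17) holds, and both dimensions of $E^n$ differ from the integer $N-m_n$ by a quantity tending to $0$. One of them equals $s$, a contradiction. $\square$

### 5.3. Characterization by the distance function

We call $E$ *porous* if, for some $C,\alpha>0$,
$$|E_r\cap(x+B_K)|\le C(r/K)^\alpha K^N\qquad\text{for all }x\in\mathbb R^N,\ 0<r<K. \tag{19}$$
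This says that the Assouad dimension of $E$ is less than $N$, which is equivalent to porosity in the usual sense [19]. It holds for every Ahlfors regular set of dimension less than $N$. The counting argument behind (1) then gives $V(\rho r)\le C'\rho^\alpha V(r)$ for $\rho\le1$. In particular, $\overline{\dim}\,E<N$.

**Theorem 5.3.** *Assume that $E$ is porous or that $\underline{\dim}\,E<N-1$. Then $E$ is extremal if and only if the following conditions hold for some $m\in\{1,\dots,N\}$:*

(C1) *$\mu_r$ converges weakly to a measure $\mu$ as $r\searrow0$;*

(C2) *there is a Borel field $P$ of projectors of rank $m$ such that, for every continuous vector field $\Phi$,*
$$\limsup_{r\searrow0}\int|\Phi\cdot\nabla d_E|^2\,d\mu_r\le\int|P\Phi|^2\,d\mu;$$

(C3) *if $m\ge2$, then $V(2r)/V(r)\to2^m$.*

*In that case $M$ is given by* (18).

Condition (C2) says that $\nabla d_E$ lies asymptotically in the range of $P$.

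**Proof.** (i) *Preliminary identity.* Consider a blow-up of a localization, and a projector $P_0$. Put
$$\ell(F)=\max\{|(I-P_0)p|^2:\ p\in F,\ |p|=d_F(0)\}.$$
This function is upper semicontinuous and locally bounded. It is continuous at each $F$ in which $0$ has a unique nearest point. By Rademacher's theorem and invariance, this is the case for $\Pi$-a.e. $F$. Hence
$$\int_{\{0\in F_\rho\}}\ell\,d\Pi=\lim_{n\to\infty}\int_{E_{\rho r_n}}\frac{d_E^2}{r_n^2}\,|(I-P_0)\nabla d_E|^2\,d\lambda_n. \tag{20}$$
Also, $4\ell(F-y)=|(I-P_0)\nabla d_F^2(y)|^2$ for a.e. $y$. So $\ell=0$ $\Pi$-a.e. if and only if $F+\ker P_0=F$ for $\Pi$-a.e. $F$.

(ii) *Necessity.* Let $E$ be extremal, and take $m$ and $P$ from Theorem 5.1. Conditions (C1) and (C3) hold. Every profile has $v(0^+)=0$. This follows from (C3) if $m\ge2$. If $m=1$, then $\underline{\dim}\,E\ge N-1$, so $E$ is porous, and it follows from (19).

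Let $(\nabla d_E\otimes\nabla d_E)\mu_r\rightharpoonup Q\mu$ along a sequence of radii, so that $0\le Q\le I$. Localize at a Lebesgue point $x_0$ of $A$ and $Q$, and put $P_0=P(x_0)$. Choose $r_n\le\bar r_n$ in that sequence, so small that
$$\int_{E_{r_n}}|(I-P_0)\nabla d_E|^2d\lambda_n\to\operatorname{tr}\big((I-P_0)Q(x_0)\big),$$
and extract a blow-up.

By Proposition 4.2(ii), the limit in (20) is zero. Splitting $E_{r_n}$ at the level $d_E=\varepsilon r_n$ then bounds the trace above by $v(\varepsilon)$, for every $\varepsilon\in(0,1)$. So the trace vanishes, and $Q=PQP\le P$ $\mu$-a.e. This holds for every cluster point $Q$, which proves (C2).

(iii) *Sufficiency: geometry of the blow-ups.* Assume (C1)–(C3). Localize at a Lebesgue point $x_0$ of $P$, and put $P_0=P(x_0)$ and $A_0=P_0/m$. Condition (C2), applied to $\Phi=\phi_n^2(I-P_0)e_i$, gives
$$\lim_{n\to\infty}\limsup_{r\searrow0}\int\psi_n|(I-P_0)\nabla d_E|^2d\mu_r=0 .$$
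Decrease the thresholds $\bar r_n$ accordingly. Then (20) shows that, in every blow-up, a.e. $F$ has the form $F'+\ker P_0$, with $F'$ contained in the range of $P_0$.

Let $m=1$. Then (15) holds for every blow-up, so $\underline{\dim}\,E\ge N-1$ and $E$ is porous. Passing to the limit in (19) gives $|F_1\cap B_K|\le CK^{N-\alpha}$ for $F\in\operatorname{supp}\Pi$ and $K>1$.

Let $m\ge2$. Then $v(\rho)=\rho^m$ for dyadic $\rho$. Let $B'_K$ denote balls in the range of $P_0$, and measure volumes in that space. By (14), for dyadic $\varepsilon$ and $K$,
$$\int\frac{|F'_\varepsilon\cap B'_K|}{|B'_\varepsilon|}\,d\Pi=K^m .$$
Letting $\varepsilon\to0$, Fatou's lemma gives
$$\int\#(F'\cap B'_K)\,d\Pi\le K^m=v(K)=\Pi\{F'\cap B'_K\ne\varnothing\}.$$
So $F'$ is a single point for a.e. $F$.

Write $[f]_K(x)$ for the mean of $f$ on $x+B_K$, and put $\theta_K(F)=[\chi_{F_1}]_K(0)$. In both cases, (7) and (8) show the following for a.e. $F$. The Hessian $U_F=A_0-W_{F_1}$ has trace $\chi_{F_1}$, equals $A_0$ in $F_1$, and has norm at most $2$. Moreover, as $K\to\infty$,
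$$[U_F]_K\to0\ \text{ pointwise},\qquad\theta_K(F)\to0. \tag{21}$$

(iv) *Sufficiency: convergence of the field.* We claim that, in every such blow-up,
$$\int_{E_{r_n}}|H_{r_n}-A_0|^2\,d\lambda_n\to0. \tag{22}$$
Write $H=H_{r_n}$ and $\chi=\chi_{E_{r_n}}$. We treat $H-[H]_{Kr_n}$ and $[H]_{Kr_n}$ separately.

For $F\in\mathcal F$, let $U$ be any Hessian whose trace equals $\chi_{F_1}$ in $B_{K+2}$. By the mean value property, the restriction $Y_F$ of $U-[U]_K$ to $B_1$ does not depend on $U$. The choice $U=T\chi_{F_1\cap B_{K+2}}$ shows that $F\mapsto Y_F$ is continuous into $L^2(B_1)$. Thus
$$f_K(F)=\frac1{|B_1|}\int_{B_1\cap F_1}|Y_F-A_0|^2dy$$
is continuous with compact support in $\mathcal F$. By (13),
$$\lim_{n\to\infty}\int_{E_{r_n}}\big|H-[H]_{Kr_n}-A_0\big|^2d\lambda_n=\int f_K\,d\Pi .$$
The choice $U=U_F$ gives $Y_F-A_0=-[U_F]_K$ in $B_1\cap F_1$. By (21) and dominated convergence, $\int f_K\,d\Pi\to0$ as $K\to\infty$.

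For the second part, use Jensen's inequality and (13), and then the Cauchy–Schwarz inequality and (12):
$$\limsup_{n\to\infty}\int_{E_{r_n}}\big|[H]_{Kr_n}\big|^2d\lambda_n\le\limsup_{n\to\infty}\int[\chi]_{Kr_n}|H|^2d\lambda_n\le C\Big(\int\theta_K^2\,d\Pi\Big)^{1/2}.$$
Since $B_K\subset y+B_{2K}$ for $y\in B_K$, invariance gives
$$\int\theta_K^2\,d\Pi\le2^N\int_{\{0\in F_1\}}\theta_{2K}\,d\Pi .$$
This tends to $0$ by (21), which proves (22).

(v) *Conclusion.* The integrals $\int|H_r|^4d\mu_r$ are bounded. So every sequence of radii tending to $0$ has a subsequence along which $H_r\mu_r\rightharpoonup\bar H\mu$ and $|H_r|^2\mu_r\rightharpoonup\bar h\mu$, with $\bar h\ge|\bar H|^2$.

At a Lebesgue point $x_0$ of $P$, $\bar H$ and $\bar h$, apply (22) with sufficiently small radii $r_n$ from this subsequence. We obtain
$$\big(\bar h(x_0)-|\bar H(x_0)|^2\big)+|\bar H(x_0)-A_0|^2=0 .$$
Hence $\bar H=P/m$ and $\bar h=|P/m|^2$ $\mu$-a.e., for every such subsequence. Lemma 2.4(iii) now applies with $A^*=P/m$. $\square$

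## 6. Examples

### 6.1. Dimensions less than $N$

For $0\le d\le N-1$, the cube $[0,1]^d\times\{0\}$ is porous and satisfies (C1)–(C3) with $m=N-d$.

For $0<\sigma<1$, let $S\subset[0,1]$ be the symmetric Cantor set with two pieces of ratio $2^{-1/\sigma}$. The set $E=S\times[0,1]^{N-1}$ is Ahlfors regular of dimension $N-1+\sigma$, and $V(r)\asymp r^{1-\sigma}$. Up to a set of volume $O(r^{2-\sigma})$, the dilation $E_r$ equals $S_r\times[0,1]^{N-1}$, where $\nabla d_E=\pm e_1$ a.e.

The pieces of $S$ of a given generation are disjoint translates of one another, so $\mu_r$ converges. Thus (C1) and (C2) hold with $P=e_1\otimes e_1$, and $E$ is extremal by Theorem 5.3.

### 6.2. A purely unrectifiable extremal set

Let $l_n=1/n!$. For $n\ge2$, let $I_n\subset[0,1)$ be the union of the intervals $[jl_{n-1},jl_{n-1}+l_n)$, $0\le j<(n-1)!$. These sets are independent for Lebesgue measure, and $|I_n|=1/n$. Put
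$$f=\sum_{n\ge2}l_n\chi_{I_n},$$
with partial sums $f_n$. Then $0\le f-f_n\le2l_{n+1}$. The function $f_n$ is constant on the intervals $[jl_n,(j+1)l_n)$ and has at most $2/l_{n-1}$ steps.

Let $E\subset\mathbb R^2\times\{0\}$ be the closure of the graph of $f$, and let $\mu$ be the image of Lebesgue measure on the graph. By projection, $\mu(x+B_r)\le2r$. If $l_{n+1}<r\le l_n$, the oscillation of $f$ on each interval $[jl_n,(j+1)l_n)$ is at most $2r$. This gives $\mu(x+B_4r)\ge r$ for $x\in E$, where $B_4r=B_{4r}$. So $E$ is Ahlfors regular of dimension one, and $\mu$ is comparable to $\mathcal H^1$ on $E$.

By the Borel–Cantelli lemma, a.e. $\tau$ belongs to infinitely many $I_n$. For each such $n$, the ball of radius $3l_n$ about $(\tau,f(\tau),0)$ contains the graph over two adjacent intervals of length $l_n$, on which the values of $f_n$ differ by $l_n$. For large $n$, a fixed proportion of this mass lies at distance at least $cl_n$ from any given line. So $E$ has no approximate tangent at $\mu$-a.e. point, and it is purely unrectifiable [20, Chapter 15].

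Now let $\sqrt{l_nl_{n+1}}\le r<\sqrt{l_{n-1}l_n}$. Then $E$ is within Hausdorff distance $o(r)$ of the graph of $f_n$, which has $o(1/r)$ steps. The points of $E_r$ whose first coordinate is within $2r$ of the end of a step fill a volume $o(r^{N-1})$. At the other points, $d_E$ differs by $o(r)$ from the distance to a horizontal line. At those points, Pythagoras' theorem gives $d_E\,|\partial_1d_E|=o(r)$.

It follows that $V(r)/r^{N-1}$ tends to the volume of the unit ball of $\mathbb R^{N-1}$, that $\mu_r\rightharpoonup\mu$, and that $\int|\partial_1d_E|^2d\mu_r\to0$. By Theorem 5.3, $E$ is extremal with $P=I-e_1\otimes e_1$. It has the polarization tensor of a straight segment.

### 6.3. Dimension $N$: every ellipsoid reappears

Let $Q\subset B_{1/10}$ be a solid ellipsoid centred at $0$. By Newton's theorem, $T\chi_Q$ equals a constant matrix $A_Q$ in $Q$. This matrix is positive definite with trace one, and it equals $I/N$ only when $Q$ is a ball.

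For $i\ge1$, put $Q^i=e_1/i+i^{-4}Q$, and let $Z^i$ be a maximal $2^{-i}$-separated subset of $Q^i$. Then $\#Z^i\le Ci^{-4N}2^{iN}$, and
$$E=\{0\}\cup\bigcup_{i\ge1}Z^i$$
is compact and countable.

Let $2^{-j-1}<r\le2^{-j}$ and $\omega^j=\bigcup_{i>j}Q^i$. Then $\omega^j\subset E_r$ and $|\omega^j|\asymp j^{1-4N}$. The sets $Q^i$ with $i>2^j$ lie in $B_{3r}$, so that
$$|E_r\setminus\omega^j|\le C\sum_{i\le j}i^{-4N}2^{(i-j)N}+C\sum_{j<i\le2^j}\big(i^{-4(N-1)}r+r^N\big)+Cr^N=O(j^{-4N}).$$
Hence $V(r)\asymp|\log r|^{1-4N}$, both Minkowski dimensions equal $N$, and $\mu_r$ tends to the Dirac mass at $0$.

The distance from $Q^l$ to any other $Q^i$ is at least $cl^{-2}$. So $|T\chi_{Q^l}|\le Cl^{-2N}$ on $Q^i$, and $T\chi_{\omega^j}-A_Q\to0$ uniformly a.e. on $\omega^j$. Since $|E_r\setminus\omega^j|=o(V(r))$, the $L^2$ and $L^4$ bounds for $T$ give
$$\int|H_r-A_Q|^2d\mu_r\to0 .$$
By Lemma 2.4(iii), $E$ is extremal, with $M=(I+\kappa A_Q)^{-1}$. If $Q$ is not a ball, this tensor is not of the form (18). The hypothesis $\underline{\dim}\,E<N$ of Theorem 5.1 therefore cannot be removed.

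Theorem 5.1 and the examples of Sections 6.1 and 6.3 give the complete list of dimensions.

**Corollary 6.1.** *A number $s$ is the lower, or the upper, Minkowski dimension of an extremal set in $\mathbb R^N$ if and only if*
$$s\in\{0,1,\dots,N-2\}\cup[N-1,N].$$

## References

[1] G. Alberti, S. Müller: A new approach to variational problems with multiple scales, Comm. Pure Appl. Math. 54 (2001) 761–825.

[2] P. Baumann, I. Mazari-Fouquer, K. Sturm: The topological state derivative: an optimal control perspective on topology optimisation, J. Geom. Anal. 33 (2023); arXiv:2211.09909.

[3] E. Beretta, E. Francini, M. S. Vogelius: Asymptotic formulas for steady state voltage potentials in the presence of thin inhomogeneities. A rigorous error analysis, J. Math. Pures Appl. 82 (2003) 1277–1301.

[4] L. A. Caffarelli, L. Karp, H. Shahgholian: Regularity of a free boundary with application to the Pompeiu problem, Ann. of Math. 151 (2000) 269–292.

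[5] Y. Capdeboscq, R. Griesmaier, M. Knöller: An asymptotic representation formula for scattering by thin tubular structures and an application in inverse scattering, Multiscale Model. Simul. 19 (2021); arXiv:2010.00834.

[6] Y. Capdeboscq, M. S. Vogelius: A general representation formula for boundary voltage perturbations caused by internal conductivity inhomogeneities of low volume fraction, M2AN Math. Model. Numer. Anal. 37 (2003) 159–173.

[7] Y. Capdeboscq, M. S. Vogelius: Optimal asymptotic estimates for the volume of internal inhomogeneities in terms of multiple boundary measurements, M2AN Math. Model. Numer. Anal. 37 (2003) 227–240.

[8] Y. Capdeboscq, M. S. Vogelius: Pointwise polarization tensor bounds, and applications to voltage perturbations caused by thin inhomogeneities, Asymptot. Anal. 50 (2006) 175–204.

[9] J. M. Danskin: The theory of max-min, with applications, SIAM J. Appl. Math. 14 (1966) 641–664.

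[10] M. C. Delfour: Topological derivative: a semidifferential via the Minkowski content, J. Convex Anal. 25 (2018) 957–982.

[11] M. C. Delfour, K. Sturm: Parametric semidifferentiability of minimax of Lagrangians: averaged adjoint approach, J. Convex Anal. 24 (2017) 1117–1142.

[12] S. Eberle, A. Figalli, G. S. Weiss: Complete classification of global solutions to the obstacle problem, Ann. of Math. 201 (2025); arXiv:2208.03108.

[13] P. Gangl, K. Sturm: A simplified derivation technique of topological derivatives for quasi-linear transmission problems, ESAIM Control Optim. Calc. Var. 26 (2020), Paper 106.

[14] H. Kang, E. Kim, G. W. Milton: Inclusion pairs satisfying Eshelby's uniformity property, SIAM J. Appl. Math. 69 (2008) 577–595.

[15] H. Kang, G. W. Milton: Solutions to the Pólya–Szegő conjecture and the weak Eshelby conjecture, Arch. Ration. Mech. Anal. 188 (2008) 93–116.

[16] L. Karp, A. S. Margulis: Null quadrature domains and a free boundary problem for the Laplacian, Indiana Univ. Math. J. 61 (2012); statements numbered as in arXiv:1003.1054.

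[17] R. Lipton: Inequalities for electric and elastic polarization tensors with applications to random composites, J. Mech. Phys. Solids 41 (1993) 809–833.

[18] L. P. Liu: Solutions to the Eshelby conjectures, Proc. R. Soc. A 464 (2008) 573–594.

[19] J. Luukkainen: Assouad dimension: antifractal metrization, porous sets, and homogeneous measures, J. Korean Math. Soc. 35 (1998) 23–76.

[20] P. Mattila: Geometry of Sets and Measures in Euclidean Spaces, Cambridge University Press, Cambridge (1995).

[21] E. Sandier, S. Serfaty: From the Ginzburg–Landau model to vortex lattice problems, Comm. Math. Phys. 313 (2012) 635–743.

[22] R. Schneider: Convex Bodies: The Brunn–Minkowski Theory, 2nd ed., Cambridge University Press, Cambridge (2014).

[23] J. Sokołowski, A. Żochowski: On the topological derivative in shape optimization, SIAM J. Control Optim. 37 (1999) 1251–1272.

[24] K. Sturm: Minimax Lagrangian approach to the differentiability of nonlinear PDE constrained shape functions without saddle point assumption, SIAM J. Control Optim. 53 (2015) 2017–2039.

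[25] A. Uchiyama: On the compactness of operators of Hankel type, Tôhoku Math. J. 30 (1978) 163–171.
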